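# State-Space and Memory Lower Bounds for the Two-Machine Flow Shop with a Fixed Non-Availability Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the space needed to minimize the makespan exactly in a two-machine flow shop with non-resumable operations and one fixed non-availability interval on the second machine. For $n$ jobs of total processing time $P$, Lu, Yuan, Liu, and Han gave a dynamic program with $O(P^4)$ states per layer and left open how compact it can be made. We prove three results. First, every job-by-job dynamic program in the model of adaptive priority branching trees keeps $P^2/(\log P)^{O(1)}$ states on some instances, whatever its job order and dominance rules, while $O(P^2)$ states suffice to test a target makespan. Second, for every fixed $\delta>0$, an algorithm outside this model finds an optimal schedule in pseudopolynomial time with $O(n^{1+\delta}\log^2P)$ bits of memory. Third, no pseudopolynomial algorithm uses $n^{1-\delta}(\log P)^{O(1)}$ bits, unless reachability in sparse directed graphs can be decided in polynomial time and strongly sublinear space. With unary input, the decision problem is NL-complete. All lower bounds hold for an interval of unit length.

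## 1 Introduction

Planned maintenance turns many easy scheduling problems into weakly NP-hard ones. These are usually solved by dynamic programming over machine loads, and the size of the table then limits which instances can be handled. We determine how far this table can be reduced for one basic problem.

In a two-machine flow shop, job $i$ runs for $a_i$ time units on $M_1$ and afterwards for $b_i$ time units on $M_2$. Johnson's rule minimizes the makespan when neither machine is ever closed [1]. In the problem
$$F2\mid \text{nr-a}(M_2)\mid C_{\max},$$
machine $M_2$ is closed during a given interval $[s,t]$, and an operation cut off at time $s$ has to be repeated in full. The data are integers and processing times are positive. We write $A=\sum_i a_i$, $B=\sum_i b_i$, and $P=A+B$.

Lee obtained hardness results and exact and approximation algorithms for flow shops with an availability constraint [2, 3]. Approximation schemes were given by Ng and Kovalyov for the resumable model [4] and by Kubzin, Potts, and Strusevich for more general models [5]. For the present problem, Lu, Yuan, Liu, and Han [6] gave a $10/7$-approximation, excluded an FPTAS unless $\mathrm P=\mathrm{NP}$, and designed an exact dynamic program with time $O(nABP^2)$ and memory $O(ABP^2)$. They left open how much dominance rules or a more compact representation can save.

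Two lines of work on knapsack problems suggest what an answer might look like. Following Chvátal [7], Alekhnovich et al. [8] proved unconditional lower bounds for backtracking and simple dynamic programming. Their model, the priority branching tree, contains the usual knapsack table with $O(P)$ states per layer. Algebraic methods, on the other hand, can avoid the table. Lokshtanov and Nederlof solved Subset Sum in pseudopolynomial time and polynomial space [9], and unary Subset Sum is in logarithmic space [10, 11]. These methods test a total sum, whereas a flow shop also constrains the partial sums. Some richer variants of unary knapsack are known to be NL-complete [12].

Throughout, *memory* means the number of bits used besides the read-only input and the write-only output, and algorithms are deterministic. Our conditional bound concerns directed reachability. The best known polynomial-time algorithm for $m$ vertices uses $m/2^{\Theta(\sqrt{\log m})}$ bits [13]; see [14] for recent work. We know of none that uses $O(m^{1-\varepsilon})$ bits, even for graphs with at most $m$ arcs.

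**Our contributions.**

**(C1)** Every dynamic program in the adaptive priority branching tree model keeps $\Omega(P^2/\log^{23}P)$ states on some instances with $O(\log P)$ jobs. This holds even if it is told the optimal makespan. Conversely, a target makespan can be tested with $O(AB)$ states per layer in $O(nAB)$ time.

**(C2)** For every fixed $\delta>0$, an optimal schedule can be found in time polynomial in $P$ with $O(n^{1+\delta}\log^2P)$ bits of memory.

**(C3)** If a pseudopolynomial algorithm uses $n^{1-\delta}(\log P)^{O(1)}$ bits for some $0<\delta<1$, then reachability in digraphs with at most $m$ vertices and $m$ arcs is decidable in polynomial time with $m^{1-\delta/2}(\log m)^{O(1)}$ bits. Moreover, the unary decision problem is NL-complete.

Thus dynamic programming in this model can lower the exponent of $P$ from four to two, and no further. For unrestricted pseudopolynomial algorithms the dependence on $P$ can be made polylogarithmic, and the best exponent of $n$ is then one, under the stated assumption on reachability.

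**Organization.** Section 2 describes the feasible partitions and a construction shared by both lower bounds. Sections 3, 4, and 5 prove (C1), (C2), and (C3). Section 6 discusses the scope of the results, and Section 7 concludes.

## 2 Preliminaries and structural encoding

### 2.1 Feasible partitions

Number the jobs of $\mathcal J=\{1,\dots,n\}$ in Johnson order. Jobs with $a_i\le b_i$ come first, by nondecreasing $a_i$, and the others follow by nonincreasing $b_i$. Put $d_i=a_i-b_i$. For $Q\subseteq\mathcal J$, let $a(Q)$, $b(Q)$, $d(Q)$ be the corresponding sums, and let $Q_{<i}$ be the set of jobs of $Q$ that precede $i$. The sets $Q_{\le i}$, $Q_{\ge i}$, $Q_{>i}$ are defined likewise. Without the interval, the optimal makespan of $Q$ is
$$C^{\mathrm J}(Q)=\max_{i\in Q}\Psi_i(Q),\qquad \Psi_i(Q)=a(Q_{\le i})+b(Q_{\ge i}),$$
with $C^{\mathrm J}(\varnothing)=0$. We assume $C^{\mathrm J}(\mathcal J)>s$, since otherwise Johnson's schedule is optimal.

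**Lemma 2.1** ([6, Lemmas 2.1 and 2.2]). *The optimal makespan $\mathrm{OPT}$ is the minimum of*
$$C(X,Y)=\max\{t+b(Y),\ a(X)+C^{\mathrm J}(Y)\}$$
*over all partitions $\mathcal J=X\,\dot\cup\,Y$ with $C^{\mathrm J}(X)\le s$. The value $C(X,Y)$ is attained by processing $X$ and then $Y$, each in Johnson order.*

For $t\ge A$ we have $C(X,Y)=t+b(Y)$, so any $t>P$ can be replaced by $P$ without changing the optimal partitions. We therefore assume $t\le P$, which gives $\mathrm{OPT}\le2P$. A partition is *$T$-feasible* if $C^{\mathrm J}(X)\le s$ and $C(X,Y)\le T$.

**Lemma 2.2.** *A partition is $T$-feasible if and only if*
$$b(X)\ge t+B-T, \tag{1}$$
$$d(X_{<i})+a_i+b(X)\le s\qquad(i\in X), \tag{2}$$
$$\Psi_i(\mathcal J)+d(X_{>i})\le T\qquad(i\in Y). \tag{3}$$

*Proof.* Inequality (1) says $t+b(Y)\le T$. The left side of (2) is $\Psi_i(X)$, and that of (3) is $a(X)+\Psi_i(Y)$. ∎

### 2.2 Encoding signed sums by jobs

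A *signed program* is a sequence of $r$ stages. Stage $k$ is either a *move* $(e_k,f_k)\in\mathbb Z^2$ or a *test* with an integer tolerance $\tau_k\ge0$. For a test we put $e_k=f_k=0$. Stage 1 is always a test with tolerance zero. For $\sigma\in\{-1,1\}^r$, let $x_k=\sum_{j\le k}\sigma_je_j$. We call $\sigma$ a *solution* if
$$\sum_k\sigma_kf_k=0,\qquad\text{and}\qquad x_k\ge-\tau_k,\quad x_r-x_k\ge-\tau_k\quad\text{for every test }k. \tag{4}$$

Let the integer $U\ge1$ bound all numbers of the program in absolute value. Put $\tau_k=4rU$ for every move, and set
$$H=30r^2U,\qquad \Lambda=10r^2H,\qquad I=\Lambda+2H.$$
For each stage $k$ and sign $\sigma$, create a job $(k,\sigma)$ with
$$a_{k,\sigma}=\Lambda+2kH-\tau_k+\sigma(f_k-e_k),\qquad b_{k,\sigma}=\Lambda+(2k+2)H-\tau_k+\sigma f_k.$$
Add a job $z$ with $a_z=\Lambda+(2r+1)H$ and $b_z=\Lambda+H-1$. Finally, set
$$b^*=b_z+\sum_{k=1}^r\bigl(\Lambda+(2k+2)H-\tau_k\bigr),\qquad s=I+b^*,\qquad t=s+1,\qquad T=I+B+1.$$

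The instance has $2r+1$ jobs and $P=\Theta(r^5U)$. For fixed $U$, the numbers $(e_k,f_k)$ of a move affect only the two jobs of that stage. In particular, they do not affect $A,B,s,t$, or $T$.

**Lemma 2.3.** *The constructed instance has $\mathrm{OPT}\ge T$. Its $T$-feasible partitions are exactly those with*
$$X=\{z\}\cup\{(k,\sigma_k):1\le k\le r\}$$
*for a solution $\sigma$ of the program.*

*Proof.* We have $d_{k,\sigma}=-2H-\sigma e_k<0$ and $d_z=2rH+1>0$. Since $\tau_k+2U<H$, the Johnson order lists the stages in increasing order and ends with $z$. Every job has $a_i\ge I$. Hence $C^{\mathrm J}(X)\le s$ implies $b(X)\le b^*$, and so $t+b(Y)\ge T$. This proves $\mathrm{OPT}\ge T$, and shows that every $T$-feasible partition has $b(X)=b^*$.

Fix such a partition. Each $b_i$ differs from its displayed multiple of $H$ by at most $5rU$. The sums $b(X)$ and $b^*$ together have at most $5r$ terms, and $25r^2U<H$. Their multiples of $H$ must therefore agree:
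$$10r^2|X|+\sum_{(k,\sigma)\in X}(2k+2)+\mathbf 1[z\in X]=10r^2(r+1)+\sum_{k=1}^r(2k+2)+1.$$
On each side, the terms after the first total at most $2r^2+6r+1<10r^2$. Thus $|X|=r+1$, and parity gives $z\in X$. The stages $k_1\le\dots\le k_r$ of the other jobs of $X$ then satisfy $\sum_jk_j=\sum_jj$.

Inequality (2) for the $j$th of these jobs gives $2(k_j-j)H\le7rU<2H$, so $k_j\le j$. It follows that $k_j=j$ for all $j$. Hence $X$ has the stated form for some sign vector $\sigma$.

For a set of this form, $b(X)=b^*$ is equivalent to $\sum_k\sigma_kf_k=0$. Assume this equation. Then (1) holds, and (2) holds for $z$ because $|x_r|<H$. For the job $(k,\sigma_k)$, inequality (2) reads
$$x_{k-1}\ge-\tau_k+\sigma_k(f_k-e_k). \tag{5}$$
For $i=(k,-\sigma_k)$, the left side of (3) equals $B+d(X)+a_i+d(Y_{<i})$. Here $d(X)=1-x_r$ and $d(Y_{<i})=-2(k-1)H+x_{k-1}$. Hence (3) reads
$$x_r-x_{k-1}\ge-\tau_k-\sigma_k(f_k-e_k). \tag{6}$$
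For a move, (5) and (6) always hold because $\tau_k=4rU$. For a test, they are the two inequalities in (4). ∎

## 3 A tight quadratic bound for dynamic programming

### 3.1 The model

We use the adaptive priority branching trees of [8], with additional global information. A job is a triple consisting of a name and two processing times. A *dynamic program* is given $n,A,B,s,t$, and a target $T$, and it works in $n$ rounds.

In round $i$, it chooses a total order on all possible jobs and receives the first unseen job of the instance in that order. It then forms a set $S_i$ of *states*, each an assignment of the $i$ jobs seen so far to $X$ or $Y$. The set $S_0$ consists of the empty assignment, and every state in $S_i$ must extend a state in $S_{i-1}$. Apart from this, the orders and the sets $S_i$ are arbitrary functions of the given numbers and the jobs already seen. No running-time bound is imposed.

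The program is *correct* if $S_n$ contains a $T$-feasible partition whenever one exists. Its *width* on an instance is $\max_i|S_i|$.

The algorithm of [6], with one predecessor pointer per tuple, is of this form. It stays so after any change of job order and any dominance filtering, provided that unprocessed jobs are consulted only through the totals and the choice of the next job.

### 3.2 A two-dimensional dynamic program

**Theorem 3.1.** *There is a correct dynamic program of width at most $(A+1)(B+1)$ that runs in $O(nAB)$ time. Binary search on $T$ therefore finds an optimal schedule in $O(nAB\log P)$ time.*

*Proof.* We process the jobs in Johnson order and index the states by the loads that later jobs will add to $X$. Let $0\le\alpha\le a(\mathcal J_{>i})$ and $0\le\beta\le b(\mathcal J_{>i})$. Call an assignment $(X,Y)$ of the first $i$ jobs *$(\alpha,\beta)$-admissible* if

- $b(X)+\beta\ge t+B-T$;
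- $\Psi_j(X)+\beta\le s$ for all $j\in X$;
- $\Psi_j(\mathcal J)+d(X_{>j})+\alpha-\beta\le T$ for all $j\in Y$.

Let $R_i(\alpha,\beta)$ be the least $a(X)$ over these assignments, or $\infty$ if there is none. Then $R_0(\alpha,\beta)$ is $0$ if $\beta\ge t+B-T$, and $\infty$ otherwise. Distinguishing the side of job $i$ shows that $R_i(\alpha,\beta)$ is the minimum of the following candidates:

- $R_{i-1}(\alpha,\beta)$, allowed if $\Psi_i(\mathcal J)+\alpha-\beta\le T$;
- $x=R_{i-1}(\alpha+a_i,\beta+b_i)+a_i$, allowed if $x+b_i+\beta\le s$.

Keep one minimizing assignment for each finite entry. The number $\Psi_i(\mathcal J)$ is determined by $B$ and the first $i$ jobs, so this is a dynamic program in the above sense. By Lemma 2.2, the $(0,0)$-admissible assignments of all $n$ jobs are the $T$-feasible partitions. ∎

### 3.3 Three equal sums

Let $N$ be a large multiple of $100$, and put
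$$L=N/100,\qquad h=\lceil\log_{3/2}N\rceil,\qquad g=9h+13.$$
Consider signed programs with three blocks of $g$ moves, each block preceded by a test of tolerance zero. Every move has a *value* $y\in\{1,\dots,N\}$. It equals $(y,y)$ in the first and third blocks and $(-y,-2y)$ in the second. We take $U=2N$.

If $v_j$ is the signed sum of the values in block $j$, then (4) becomes
$$v_1-2v_2+v_3=0,\quad v_1\ge v_2,\quad v_3\ge v_2,\quad v_1\ge0,\quad v_3\ge0,\quad v_1-v_2+v_3\ge0.$$
Equivalently,
$$v_1=v_2=v_3\ge0. \tag{7}$$
All the resulting instances share the numbers $n,A,B,s,t,T$. They have $n=O(\log N)$ and $P=\Theta(N\log^5N)$.

As in the knapsack bound of [8], an adversary will force many distinct partial sums. To obtain the exponent two, it must then complete the instance without creating many new sums. The next lemma makes this possible.

**Lemma 3.2.** *Let $D\subseteq\{1,\dots,N\}$ with $|D|\ge0.97N$. Let $8h+12\le f\le g$, and let $c$ be an integer with $|c|\le(2h+2)N$. There is a list of $f$ elements of $D$ that has $c$ as a signed sum and has at most $(g+1)^5$ distinct signed sums.*

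*Proof.* If $f$ is odd, put any element of $D$ in the list and subtract it from $c$. There remain at least $4h+6$ pairs of positions, and the remaining target has absolute value at most $(2h+3)N$. Divide it as evenly as possible among the pairs. The shares take at most two integer values $e$, each with $|e|\le N/2$.

The sets $D$ and $D+e$ lie in an interval of at most $1.5N$ integers, so they intersect. Hence each share is a difference of two elements of $D$. The list can thus be formed from at most five distinct values, and the copies of one value have at most $g+1$ signed sums. ∎

### 3.4 The lower bound

**Theorem 3.3** (State-space lower bound). *For every correct dynamic program, there are instances with arbitrarily large $P$, with $n=O(\log P)$ and $t-s=1$, on which its width is $\Omega(P^2/\log^{23}P)$. This holds with $T=\mathrm{OPT}$.*

*Proof.* We use the instances of Section 3.3 and fix the values of the moves while the program runs.

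*The adversary.* For block $j$, keep the set $\Sigma_j$ of signed sums of the values fixed so far, initially $\{0\}$, and a domain $D_j$, initially $\{1,\dots,N\}$. The block is *full* if $|\Sigma_j|\ge L$. Before every round, for each block that is not full, delete from $D_j$ every $y$ with
$$|(\Sigma_j+y)\cap(\Sigma_j-y)|>|\Sigma_j|/2.$$

An unseen job is *available* if it occurs in some instance that respects the fixed values and takes all other values from the current domains. The adversary presents the first available job in the program's order. If this job belongs to an unfixed move, the value of that move becomes fixed. The set of available jobs only shrinks. Hence every choice of the unfixed values from the current domains gives an instance on which the program has run exactly as observed.

A newly fixed value in a block that is not full multiplies $|\Sigma_j|$ by at least $3/2$. A block is therefore full after at most $h$ of its values are fixed. Summed over $y>0$, the sizes of the intersections above total at most $|\Sigma_j|^2/2$, so each set $\Sigma_j$ causes at most $|\Sigma_j|$ deletions. These sizes grow geometrically and are below $L$. Thus at most $3L$ values are ever deleted from one domain, and $|D_j|\ge0.97N$.

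Stop as soon as two blocks are full, and let $S$ be the set of states at the end of that round. Condition (7) is symmetric, so we may assume that block 1 became full first and block 2 second. Blocks 2 and 3 then have at most $h$ fixed values each.

*Many solvable completions.* Give all unfixed moves of block 1 one common value from $D_1$. The first $h$ or fewer values fixed in this block have at least $L$ signed sums, all in $[-hN,hN]$. Its other values can be signed greedily so that their sum lies in $[-N,N]$. Signed sums are closed under negation, so the complete block has a set $V$ of at least $L/2$ signed sums in $[0,(h+1)N]$.

In each block $j\in\{2,3\}$, reserve one unfixed move, whose value will be $y_j$. Call the other unfixed moves *fillers*; each block has at least $8h+12$ of them. Fix $p_3\in\Sigma_3$. Given integers $c_2,c_3$, call a pair $(v,p)\in V\times\Sigma_2$ *good* if
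$$y_2:=v-p-c_2\in D_2\qquad\text{and}\qquad y_3:=v-p_3-c_3\in D_3.$$
Choose $c_2,c_3$ independently and uniformly among the integers of absolute value at most $(2h+2)N$. For any given pair, the possible values of $y_2$ and $y_3$ include all of $\{1,\dots,N\}$, so the pair is good with probability $\Omega(1/h^2)$. We can thus fix $c_2,c_3$ with $\Omega(N^2/h^2)$ good pairs.

By Lemma 3.2, give the fillers of block $j$ values from $D_j$ with signed sum $c_j$ and at most $(g+1)^5$ signed sums in total. Now only $y_2$ and $y_3$ remain open. The map $(v,p)\mapsto(y_2,y_3)$ is injective, and a good pair gives a solution of (7) with common sum $v$. We obtain $\Omega(N^2/h^2)$ instances with $\mathrm{OPT}=T$, all consistent with the run so far. For each of them, some state in $S$ must extend to a $T$-feasible partition.

*One state serves few completions.* By Lemma 2.3, a state determines, in all its $T$-feasible extensions, the sign of every move fixed during the run. An extension chooses one of at most $g+1$ signed sums for the rest of block 1, one of at most $(g+1)^5$ signed sums for each set of fillers, and the signs of the two reserved moves. After these choices, (7) determines $y_2$ and $y_3$. One state therefore serves at most $4(g+1)^{11}$ of the instances. Consequently,
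$$|S|=\Omega(N^2/\log^{13}N)=\Omega(P^2/\log^{23}P).\qquad∎$$

## 4 An exact algorithm with almost linear memory

We now leave the model of Section 3. As in [9, 11], we evaluate a generating polynomial instead of storing a table. The bounds on partial sums in (2) and (3) prevent a simple product formula. We handle them scale by scale, recording a position only approximately and only when it is close to a bound.

### 4.1 Paths in a corridor

A *corridor* has $n\ge2$ steps, and step $k$ has a set $O_k$ of at most two options. Option $o$ has a displacement $d_o$, a cost $\kappa_o\ge0$, and an interval $[l_o,u_o]$. All these numbers are integers of absolute value at most $U$, where $U\ge n$.

A *path* $\pi$ from $p$ to $q$ selects an option $o_k\in O_k$ for each $p<k\le q$. If it starts at position $x$, its position before step $k$ is $x'=x+\sum_{p<i<k}d_{o_i}$. The *slack* of this step is $\min\{x'-l_{o_k},\,u_{o_k}-x'\}$. The slack of $\pi$ is the least slack of its steps, or $\infty$ if $p=q$. Changing $x$ by $\gamma$ changes each slack by at most $|\gamma|$.

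The *corridor problem* asks for a path from $0$ to $n$ that starts at position $0$, has nonnegative slack, and has a prescribed total cost $C\in[0,nU]$.

Fix an integer $c\ge1$ and let $K=\lceil n^{1/c}\rceil\ge2$. For $j\ge0$, define
$$\eta_j=\frac{K^j}{2},\qquad\gamma_j=\frac{\eta_j}{2c},\qquad\theta_j=\frac{\gamma_j}{2K},\qquad\rho_j=\frac{\gamma_j}{2n}.$$
Let $J$ be the least index with $\eta_J\ge U+1$. The rounded displacement of a path is
$$d^{(j)}(\pi)=\sum_{o\in\pi}\rho_j\lfloor d_o/\rho_j\rfloor.$$
It is below the true displacement by at most $n\rho_j$.

Introduce a variable $w_o$ for each option, and identify a path with the product of its variables. For $\mu\ge-1/2$, we construct polynomials $F_j(p,q,x,\mu)$ with nonnegative integer coefficients, whose monomials are paths from $p$ to $q$. With slacks measured from the start $x$, they will satisfy:

- **(S)** every path that occurs has slack at least $\mu$;
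- **(C)** every path with slack at least $\mu+\eta_j$ occurs.

For a polynomial $F$ constructed at scale $j$, the *slice* $F[\Delta]$ is the sum of its terms with $d^{(j)}=\Delta$.

### 4.2 Refining the scale

Put $F_j=1$ when $p=q$, and $F_J=0$ when $p<q$. Then $F_J$ satisfies (S) and (C), because a nonempty path has slack at most $U$.

Let $j<J$ and $p<q$. Write $\gamma,\theta,\rho$ for $\gamma_j,\theta_j,\rho_j$, and let $\eta=\eta_{j+1}$. We define polynomials $G_0,\dots,G_c$ of scale $j$ and set $F_j=G_c$. First,
$$G_0(p,q,x,\mu)=\sum_{\substack{o\in O_{p+1}\\ l_o+\mu\le x\le u_o-\mu}}w_o\,F_{j+1}(p+1,q,x+d_o,\mu). \tag{8}$$

For $p<i<q$, let $Z_i$ be the set of points of $x+\theta\mathbb Z$ within distance $2\eta$ of $l_o+\mu$ or $u_o-\mu$ for some $o\in O_{i+1}$. Since $\eta/\theta=4cK^2$, we have $|Z_i|=O(K^2)$. For $1\le k\le c$, put
$$G_k(p,q,x,\mu)=\sum\ \prod_{i=1}^{h}G_{k-1}(p_{i-1},p_i,x_{i-1},\mu+\gamma)[\Delta_i]. \tag{9}$$
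The sum runs over all $h\le K$, all $p=p_0<\dots<p_h=q$, and all multiples $\Delta_1,\dots,\Delta_h$ of $\rho$ such that the points
$$x_0=x,\qquad x_i=x_{i-1}+\theta\lfloor\Delta_i/\theta\rfloor$$
satisfy $x_i\in Z_{p_i}$ for $0<i<h$.

**Lemma 4.1.** *Every $F_j$ satisfies* (S) *and* (C).

*Proof.* Assume this for $F_{j+1}$. Whenever a path is cut into at most $K$ pieces with rounded displacements $\Delta_i$, the point $x_i$ differs from the true position after step $p_i$ by at most
$$n\rho+K\theta=\gamma. \tag{10}$$
Property (S) for $G_0$ follows from (8). It passes from $G_{k-1}$ to $G_k$ by (10), because the factors in (9) demand slack $\mu+\gamma$.

For (C), call a step of $\pi$ *close* if it is not the first step and its slack is below $\mu+\eta+2k\gamma$. We prove by induction on $k$ that *if $\pi$ has slack at least $\mu+2k\gamma$ and fewer than $K^k$ close steps, then it occurs in $G_k$.* For $k=0$, this follows from (8) and property (C) of $F_{j+1}$.

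For $k\ge1$, cut $\pi$ just before its close steps numbered $K^{k-1},2K^{k-1},\dots$. This gives at most $K$ pieces. Each has fewer than $K^{k-1}$ close steps after its own first step. At a cut, the true position is within $\eta+2k\gamma$ of some $l_o+\mu$ or $u_o-\mu$, where $o$ belongs to the next step. Since $(2k+1)\gamma\le\eta$, inequality (10) gives $x_i\in Z_{p_i}$.

Started at $x_{i-1}$, the $i$th piece has slack at least $(\mu+\gamma)+2(k-1)\gamma$. Any of its steps with slack below $(\mu+\gamma)+\eta+2(k-1)\gamma$ has true slack below $\mu+\eta+2k\gamma$. The induction hypothesis thus applies to every piece, so $\pi$ occurs in (9).

Finally, a path has fewer than $n\le K^c$ steps after its first, and $2c\gamma=\eta_j$. The case $k=c$ is therefore (C). ∎

### 4.3 Evaluation

**Lemma 4.2.** *Let $\mathfrak p>3nU$ be a prime bounded by a polynomial in $U$. For fixed $c$, any slice of $F_0(0,n,0,-1/2)$ can be evaluated at given values $w_o\in\mathbb F_{\mathfrak p}$ in time polynomial in $U$, using $O(nK^2\log^2U)$ bits.*

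*Proof.* We use one interpolation fact. If a Laurent polynomial in $\xi$ has exponents in $[-R,R]$ and $2R+1<\mathfrak p$, then its constant term is a linear combination of its values at $1,\dots,2R+1$. The coefficients of this combination can be computed in polynomial time while storing $O(R)$ field elements.

*Slices of $G_0$.* For each term of (8), we need the part of $F_{j+1}$ whose paths have $d^{(j)}=\Delta_o$, where $\Delta_o=\Delta-\rho\lfloor d_o/\rho\rfloor$. Every path satisfies
$$0\le d^{(j)}-d^{(j+1)}\le n\rho_{j+1}=nK\rho.$$
The required paths therefore lie in the at most $n+1$ slices $F_{j+1}[\Delta']$ with $\Delta_o-nK\rho\le\Delta'\le\Delta_o$. In the sum of these slices, replace each variable $w_{o'}$ by $w_{o'}\xi^{\lfloor d_{o'}/\rho\rfloor}$, and multiply by $\xi^{-\Delta_o/\rho}$. The exponents of $\xi$ then lie in $[-nK,nK]$, and the constant term is the required value.

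*Slices of $G_k$ for $k\ge1$.* Every term of (9) with $\sum_i\Delta_i=\Delta$ satisfies
$$\Delta-K\theta\le x_h-x\le\Delta. \tag{11}$$
Take all terms satisfying (11), multiply the $i$th factor by $\xi^{\Delta_i/\rho}$, and multiply the sum by $\xi^{-\Delta/\rho}$. The exponents of $\xi$ have absolute value at most $K\theta/\rho=n$, and the constant term is $G_k[\Delta]$.

For a fixed value of $\xi$, this sum is the total weight of the walks with at most $K$ arcs in an acyclic graph with $O(nK^2)$ nodes. The initial node is $(p,x)$, and the inner nodes are the pairs $(i,x')$ with $x'\in Z_i$. The final nodes are the pairs $(q,x_h)$ with $x_h\in x+\theta\mathbb Z$ that satisfy (11). For $i<i'$, the arc from $(i,x')$ to $(i',x'')$ has weight
$$\sum_{\Delta'\in\rho\mathbb Z:\ \theta\lfloor\Delta'/\theta\rfloor=x''-x'}\xi^{\Delta'/\rho}\,G_{k-1}(i,i',x',\mu+\gamma)[\Delta'],$$
a sum of at most $n$ terms. We compute the total by $K$ matrix–vector products. Only a constant number of vectors are stored, and each arc weight is recomputed when it is needed.

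*Resources.* One call stores $O(nK^2)$ field elements and makes $n^{O(1)}$ recursive calls. Its arguments $x,\mu,\Delta$ are multiples of $1/(8cKn)$ and are polynomially bounded in $U$. The recursion depth is at most $(c+1)J=O(\log U/\log n)$. Hence there are $U^{O(1)}$ calls in all, and the stack occupies $O(nK^2\log^2U)$ bits. ∎

**Lemma 4.3.** *For fixed $c$, the corridor problem can be decided in time polynomial in $U$ with $O(n^{1+2/c}\log^2U)$ bits.*

*Proof.* Let $F=F_0(0,n,0,-1/2)$. Slacks from position $0$ are integers. By Lemma 4.1, the paths occurring in $F$ are thus exactly those with nonnegative slack. Let $W$ be the sum of the coefficients of those with cost $C$. We must decide whether $W>0$.

The polynomial $F$ has polynomially many slices, so Lemma 4.2 allows us to evaluate it. Following Kane [11], we use the identity
$$W\equiv-\sum_{\zeta\in\mathbb F_{\mathfrak p}^*}\zeta^{-C}\,F\big|_{w_o=\zeta^{\kappa_o}}\pmod{\mathfrak p}.$$
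It holds because every cost differs from $C$ by less than $\mathfrak p-1$.

In (9), a path and its cut points determine all $\Delta_i$ and $x_i$, and a path with $m$ steps can be cut in at most $2^m$ ways. Equation (8) creates no further multiplicity. By induction, every coefficient of $F$ is at most $2^{ncJ}$, and so $W\le2^{n(cJ+1)}$. If $W>0$, one of the first $n(cJ+1)+1$ primes above $3nU$ does not divide it. These primes are polynomially bounded in $U$, and we try them in turn. ∎

**Theorem 4.4** (Memory upper bound). *For every fixed $\delta>0$, an optimal schedule can be found in time polynomial in $P$ with $O(n^{1+\delta}\log^2P)$ bits of memory.*

*Proof.* Try the targets $T\le2P$ in increasing order. For each, try all values $\beta\le B$ of $b(X)$ that satisfy (1), and all values $D\in[-B,A]$ of $d(X)$. Build a corridor in which the position before step $i$ is $d(X_{<i})$.

- Assigning job $i$ to $X$ has displacement $d_i$, cost $b_i$, and interval $[-P,\ s-\beta-a_i]$.
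- Assigning it to $Y$ has displacement and cost zero, and interval $[\Psi_i(\mathcal J)+D-T,\ P]$.

Options with empty intervals are dropped. Add a last step whose only option has displacement and cost zero and interval $[D,D]$. Prescribe the cost $\beta$.

By Lemma 2.2, the solutions of this corridor problem are the $T$-feasible partitions with $b(X)=\beta$ and $d(X)=D$. Here $U=O(P)$, so Lemma 4.3 applies with $c=\lceil2/\delta\rceil$. Once a solvable corridor is found, we recover a partition by fixing one option at a time and repeating the test. ∎

## 5 No strongly sublinear memory unless reachability improves

We simulate a token moving through a graph by a single counter with range tests. Such tests are a familiar device for bounded one-counter automata [15]. A signed program has no control states, however, so the counter alone must decide which moves are legal.

**Lemma 5.1.** *Given a digraph with at most $m$ vertices and $m$ arcs, two of its vertices, and $1\le\ell\le m$, one can compute in logarithmic space an instance with $O(m\ell)$ jobs, $P=m^{O(1)}$, and $t-s=1$, together with a target $T$, such that $\mathrm{OPT}\le T$ if and only if the second vertex is within distance $\ell$ of the first.*

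*Proof.* Take $\ell+1$ copies of the vertex set. Join each vertex to its own copy and to the copies of its out-neighbors in the next layer. Number all vertices $1,\dots,N$, and list the $O(m\ell)$ arcs layer by layer. A token starts at the copy $v_0$ of the first vertex in the first layer. The arcs are scanned in order, and the token may cross the current arc if it stands at its tail. The question is whether it can finish at the copy $v_1$ of the second vertex in the last layer.

*Arcs by optional additions.* Let $\mathrm{Op}(c,l,u)$ replace a counter $v$ by $v$ or $v+c$, at our choice, and require the result to lie in $[l,u]$. We represent the arc $(p,q)$ by
$$\mathrm{Op}(-2N,\ p-2N,\ N),\qquad \mathrm{Op}(4N,\ 1,\ p+2N),\qquad \mathrm{Op}(q-p-2N,\ 1,\ N).$$
Start with $v\in[1,N]$. The first operation leaves $v$, or produces $v-2N$ provided that $v\ge p$. In the second, the value $v$ must stay, whereas $v-2N$ must become $v+2N$, which is legal only if $v\le p$. In the third, the value $v$ must again stay, whereas $p+2N$ must become $q$. The possible outcomes are therefore $v$ and, if $v=p$, also $q$. All intervals lie in $[-3N,3N]$, and $|c|\le4N$.

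*Optional additions by a signed program.* Write $\langle y,\tau\rangle$ for the move $(y,y)$ followed by a test of tolerance $\tau$. For a program made of such pairs, (4) says that $x_r=0$ and that $|x_k|\le\tau_k$ at every test. One pair changes $|x|$ to $|x|+y$ or $\bigl||x|-y\bigr|$, at our choice, and requires the result to be at most $\tau$.

Let $E=60N$, and represent the counter $v$ by $|x|=E+2v$. We implement $\mathrm{Op}(c,l,u)$ by
$$\langle\,|c|,\ E+2u-c\,\rangle,\qquad\langle\,2E-c,\ E-2l\,\rangle,\qquad\langle\,2E,\ 2E\,\rangle.$$
The first pair produces $E+2v'-c$ with $v'\in\{v,v+c\}$ and checks $v'\le u$. In the second pair, addition would violate the tolerance. The result is thus $E-2v'$, and the test checks $v'\ge l$. In the third pair, addition is again impossible, and the result is $E+2v'$.

The whole program consists of the initial test, the pair $\langle E+2v_0,\,E+2v_0\rangle$, nine pairs for each arc, and the pair $\langle E+2v_1,\,0\rangle$. It has a solution exactly when the token can finish at $v_1$. It has $O(m\ell)$ stages, and its numbers are $O(N)$. Lemma 2.3 now gives the required instance, each number of which is computable in logarithmic space. ∎

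**Theorem 5.2.** *With all numbers in unary, deciding whether $\mathrm{OPT}\le T$ is NL-complete, even when $t-s=1$. In particular, it cannot be done in logarithmic space unless $\mathrm L=\mathrm{NL}$.*

*Proof.* Lemma 5.1 with $\ell=m$ is a logspace reduction from directed reachability. For membership, guess $b(X)$ and $d(X)$, scan the jobs in Johnson order, and guess the side of each. Two running sums suffice to check (1)–(3) and the two guesses. The next job in Johnson order and the values $\Psi_i(\mathcal J)$ are computable in logarithmic space. ∎

**Theorem 5.3** (Memory lower bound). *Let $0<\delta<1$. Suppose that $\mathrm{OPT}\le T$ can be decided, for instances with $t-s=1$, in time polynomial in $P$ with $n^{1-\delta}(\log P)^{O(1)}$ bits. Then reachability in digraphs with at most $m$ vertices and $m$ arcs can be decided in polynomial time with $m^{1-\delta/2}(\log m)^{O(1)}$ bits.*

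*Proof.* Let $\lambda=\lceil m^{\delta/2}\rceil$. Run the assumed algorithm on the instance of Lemma 5.1, recomputing its input bits on demand. This tests whether a distance is at most $\ell$, for any $\ell\le\lambda$, in polynomial time with $(m\lambda)^{1-\delta}(\log m)^{O(1)}$ bits.

We combine this test with the sparse breadth-first search of Barnes et al. [13]. For an offset $0\le j<\lambda$, store the source and, successively, the vertices at distances $j,\ j+\lambda,\ j+2\lambda,\dots$ from it. The first of these levels is found by the test. Each later level consists of the vertices at distance exactly $\lambda$ from the set already stored, so the test finds it as well. When a level is empty, the target is reachable if and only if it is within distance $\lambda$ of a stored vertex.

Abandon an offset if it would store more than $m/\lambda+1$ vertices. Different offsets use disjoint levels, so at least one offset is not abandoned. The total memory is
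$$\bigl(m/\lambda+(m\lambda)^{1-\delta}\bigr)(\log m)^{O(1)}\le m^{1-\delta/2}(\log m)^{O(1)}.\qquad∎$$

## 6 Discussion

The two lower bounds have the same origin. The jobs before the interval constrain prefix sums of the differences $d_i$, and the jobs after it constrain suffix sums. One constraint of each kind, together with an exact load on $M_2$, forces two independent equations and hence quadratically many states. Many constraints of both kinds confine a counter to a corridor, which is enough to simulate reachability. Subset Sum has only one equation, and it admits both linear width and, in unary, logarithmic space.

Theorem 3.3 is unconditional but concerns a model. It does not cover algorithms that inspect individual unprocessed jobs or merge whole tables, and it is not a time lower bound for such algorithms. Theorem 5.3 covers all deterministic pseudopolynomial algorithms but is conditional.

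The memory lower bounds also hold for an interval on $M_1$. For a fixed target $T\ge t$, reversing time exchanges the two machines and turns $[s,t]$ on $M_2$ into $[T-t,T-s]$ on $M_1$. This preserves the existence of a schedule of length at most $T$, so Theorems 5.2 and 5.3 carry over.

Two questions remain. The degree of the polynomial in Theorem 4.4 is large and grows as $\delta$ decreases, and we do not know whether almost linear memory is compatible with a running time close to that of Theorem 3.1. We also do not know whether $n(\log P)^{O(1)}$ bits suffice in pseudopolynomial time.

## 7 Conclusion

We have located two limits on exact algorithms for $F2\mid\text{nr-a}(M_2)\mid C_{\max}$. In the adaptive priority branching tree model, the optimal number of states is $P^2$ up to polylogarithmic factors. Among all deterministic pseudopolynomial algorithms, $O(n^{1+\delta}\log^2P)$ bits suffice for every fixed $\delta>0$. The exponent of $n$ cannot be lowered below one unless reachability in sparse digraphs has a polynomial-time algorithm with strongly sublinear memory.
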